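\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\piE}{\pi^{\mathrm{E}}}
\newcommand{\piBC}{\pi^{\mathrm{BC}}}
\newcommand{\dE}{d^{\mathrm{E}}}
\newcommand{\dBC}{d^{\mathrm{BC}}}
\newcommand{\Qs}{Q^{\mathrm{soft}}}
\newcommand{\Vs}{V^{\mathrm{soft}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Simple Analysis of Policy-Reward Co-Pretraining\\
for Adversarial Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CoPT-AIL starts adversarial imitation learning from a behavioral cloning (BC)
policy and takes the logarithm of that policy as its first reward.
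\citet{xu2026} bounded the reward error and the imitation gap of this
algorithm. Their proof imports a guarantee on the forward KL divergence of BC
and develops a second statistical analysis for the reverse divergence. This
paper proves the same bounds, logarithmic factors included, by a short and
self-contained argument. A soft-optimal expert gives every action a probability
bounded away from zero, so the forward divergence controls the reverse one on
every dataset, and the second analysis can be dropped. The scalar inequality
behind this comparison also reduces the forward guarantee to one exponential
moment of a Poisson variable. Our argument further accounts for the first policy
update, where the pretrained reward violates a range assumption used in the
original proof.
\end{abstract}

\section{Introduction}

Imitation learning asks for a good policy when expert demonstrations are
available but rewards are not. Behavioral cloning (BC) \citep{pomerleau1991}
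fits the expert's actions offline. Adversarial imitation learning (AIL)
\citep{syed2007,ho2016} alternates between finding a reward that separates the
learner from the expert and improving the learner under that reward. Each round
of AIL uses the environment, which makes a good initialization valuable.

\citet{xu2026} proposed CoPT-AIL, which initializes the policy at $\piBC$ and the
reward at $\log\piBC$. Their main result, Theorem~1 in their paper, bounds the
error of this reward and the resulting imitation gap. The proof writes the reward
error as a forward plus a reverse KL divergence and treats the two separately.
For the forward part it cites \citet[Corollary~1]{tiapkin2024}, which rests on
covering numbers and a Bernstein condition. For the reverse part it splits
$\piBC$ into a mixture, applies Sanov's theorem at each visited state, treats
unvisited states on their own, and then bounds the visit counts from below.

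We show that one elementary estimate can replace all of this work. The argument
has three parts.
\begin{itemize}
\item First, we bound the reward error by a multiple of the forward divergence
(Proposition~\ref{prop:reward}). The inequality holds on every dataset, so the
reverse divergence needs no concentration argument.
\item Second, we bound the imitation gap through the same divergence
(Proposition~\ref{prop:gap}). This is the usual exponential weights calculation,
in a form that allows the first reward to lie outside $[0,1]$.
\item Finally, we bound the forward divergence directly from the state-action
counts (Proposition~\ref{prop:bc}). Substitution then gives the guarantee of
\citet{xu2026} (Theorem~\ref{thm:main}). The only concentration results that we
quote are the textbook bounds of Chernoff and Hoeffding.
\end{itemize}

\section{Preliminaries}

\paragraph{Markov Decision Process.}
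The environment has a state set $\mathcal S$ of size $S$, an action set
$\mathcal A$ of size $A$, horizon $H$, initial distribution $\rho$, transitions
$P_h$, and true rewards $r^\star_h(s,a)\in[0,1]$. We write
$P_hf(s,a):=\E_{s'\sim P_h(\cdot|s,a)}[f(s')]$. For a policy $\pi$ and a
real-valued reward $r$, let $V^\pi_r:=\E[\sum_{h=1}^Hr_h(s_h,a_h)\mid\pi]$, let
$Q^{\pi,r}_h$ be the corresponding Q-function, and let
$V^\pi:=V^\pi_{r^\star}$. The laws of $s_h$ and $(s_h,a_h)$ under $\pi$ are
$d^\pi_h(s)$ and $d^\pi_h(s,a)$. The symbols $\precsim$ and $\asymp$ hide only
absolute constants, and
\[
\alpha:=1+\log A .
\]

\paragraph{Imitation Learning.}
The expert $\piE$ is soft-optimal for $r^\star$. That is, with
$\Vs_{H+1}\equiv0$,
\begin{equation}\label{eq:soft}
\Qs_h=r^\star_h+P_h\Vs_{h+1},\qquad
\Vs_h(s)=\log\sum_ae^{\Qs_h(s,a)},\qquad
\piE_h(a|s)=e^{\Qs_h(s,a)-\Vs_h(s)}.
\end{equation}
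The learner sees $N$ independent expert trajectories. Let $N_h(s)$ and $N_h(s,a)$
count their visits at step $h$. Put $\widehat d_h(s,a):=N_h(s,a)/N$, and let
$\widehat V_r:=\sum_{h,s,a}\widehat d_h(s,a)r_h(s,a)$ be the empirical value of
the expert. The imitation gap of a policy $\pi$ is $V^{\piE}-V^\pi$.

\paragraph{Behavioral Cloning.}
As in the analysis of \citet[Appendix~B]{xu2026}, BC means the regularized
maximum likelihood estimator, which is the add-one rule
\begin{equation}\label{eq:bc}
\piBC_h(a|s)=\frac{N_h(s,a)+1}{N_h(s)+A}.
\end{equation}
We abbreviate $d^{\piE}$ and $d^{\piBC}$ to $\dE$ and $\dBC$. Both policies give
positive probability to every action, so they reach the same pairs $(s,h)$.
Taking the maximum over these pairs, define
\[
C:=\max_{s,h}\frac{\dBC_h(s)}{\dE_h(s)}\ge1 .
\]

\paragraph{Adversarial Imitation Learning.}
Let $\mathcal R$ be the class of all rewards with values in $[0,1]$. AIL
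approaches $\max_\pi\min_{r\in\mathcal R}(V^\pi_r-\widehat V_r)$ by alternating
updates. Algorithm~\ref{alg:copt} states CoPT-AIL, with its KL-regularized policy
step written in closed form. The value of its output is
$V^{\bar\pi}=\frac1K\sum_{k=1}^KV^{\pi^k}$.

\begin{algorithm}[htbp]
\caption{CoPT-AIL \citep{xu2026}}
\label{alg:copt}
\begin{algorithmic}[1]
\REQUIRE Demonstrations, number of rounds $K$, stepsize $\eta>0$.
\STATE Set $\pi^1=\piBC$ and $r^1_h(s,a)=\log\piBC_h(a|s)$.
\FOR{$k=1,\dots,K-1$}
\STATE Set $\pi^{k+1}_h(a|s)\propto\pi^k_h(a|s)
       \exp\big(\eta\,Q^{\pi^k,r^k}_h(s,a)\big)$.
\STATE Choose $r^{k+1}\in\argmin_{r\in\mathcal R}
       \big(V^{\pi^{k+1}}_r-\widehat V_r\big)$.
\ENDFOR
\ENSURE A uniformly random element $\bar\pi$ of $(\pi^1,\dots,\pi^K)$.
\end{algorithmic}
\end{algorithm}

\section{The Central Role of the Forward Divergence in Co-Pretraining}

Throughout this section the dataset is fixed and arbitrary. Write
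$G_k(r):=V^{\piE}_r-V^{\pi^k}_r$. The \emph{reward error} of \citet{xu2026} is
$\Delta/K$, where
\[
\Delta:=G_1(r^\star)-G_1(r^1)
=V^{\piE}_{r^\star}-V^{\pi^1}_{r^\star}
-\big(V^{\piE}_{r^1}-V^{\pi^1}_{r^1}\big).
\]
We measure the quality of the data by the forward divergence and the $\ell_1$
error,
\[
F:=\sum_{h,s}\dE_h(s)\KL\big(\piE_h(\cdot|s),\piBC_h(\cdot|s)\big),
\qquad
\varepsilon:=\sum_{h,s,a}\big|\widehat d_h(s,a)-\dE_h(s,a)\big| .
\]
The first proposition says that an accurate initial policy automatically gives an
accurate initial reward.

\begin{prop}\label{prop:reward}
On every dataset, $\Delta\le5C\alpha HF$.
\end{prop}

Appendix~\ref{app:reward} gives the proof. Soft optimality forces
$\piE_h(a|s)\ge e^{-\alpha H}$, so no policy can exceed the expert's action
probabilities by a factor larger than $e^{\alpha H}$. Reversing a KL divergence
costs only the logarithm of this factor.

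We next turn to the online stage, where one point needs care. The regret bound
of \citet[Appendix~A.1]{xu2026} uses $Q^{\pi^k,r^k}_h\in[0,H]$ for all $k$, and
their Appendix~A.3 reuses that bound for CoPT-AIL. However, $r^1$ can be as small
as $-\log(N+A)$. The next proposition accounts for this through the term
$\alpha^2/K$.

\begin{prop}\label{prop:gap}
Let $\kappa:=1+\alpha^2/K$. On every dataset and for every $\eta>0$,
\[
V^{\piE}-V^{\bar\pi}\le
\frac{\Delta}{K}+\varepsilon+\frac{F}{\eta K}+\frac{\kappa\eta H^3}{2}.
\]
\end{prop}

The proof, in Appendix~\ref{app:gap}, uses the second moment of each Q-function
in place of its range. Together, the two propositions leave only $F$ and
$\varepsilon$ to be estimated.

\section{An Elementary Guarantee for Policy-Reward Co-Pretraining}

We first estimate $F$ and $\varepsilon$, and then deduce the main theorem.

\subsection{Method}

Estimating $F$ state by state would require control of the random denominators in
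Eq.~\eqref{eq:bc}. To avoid them, we use the unnormalized divergence
\[
\phi(x,y):=x\log(x/y)-x+y\ \ge0\qquad(x\ge0,\ y>0),
\]
with $\phi(0,y)=y$. For probability vectors $p$ and $q$ with $q>0$, expanding the
logarithm gives
\begin{equation}\label{eq:chain}
\sum_a\phi(xp_a,yq_a)=x\KL(p,q)+\phi(x,y).
\end{equation}
At each $(s,h)$, take $p=\piE_h(\cdot|s)$, $q=\piBC_h(\cdot|s)$, $x=N\dE_h(s)$ and
$y=N_h(s)+A$. Dropping $\phi(x,y)$ and summing, we get
\begin{equation}\label{eq:counts}
NF\le\sum_{h,s,a}\phi\big(N\dE_h(s,a),\,N_h(s,a)+1\big).
\end{equation}
Each summand involves just one count and its mean. An exponential moment bound
for a single summand then leads to the following estimate, proved in
Appendix~\ref{app:bc}.

\begin{prop}\label{prop:bc}
Let $\delta\in(0,1)$ and $L:=\log(eHN^2/\delta)$. With probability at least
$1-\delta$,
\[
F\precsim\frac{H(SA+L^2)}{N}
\qquad\text{and}\qquad
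\varepsilon\precsim H\sqrt{\frac{SA+\log(eH/\delta)}{N}} .
\]
\end{prop}

Here $L^2$ is added to $SA$, whereas the guarantee used by \citet{xu2026}
multiplies $SA$ by two logarithms. This slack absorbs the factors of $\alpha$ in
Propositions~\ref{prop:reward} and~\ref{prop:gap}.

\subsection{Theoretical Analysis}

\citet[Proposition~1]{xu2026} prescribe a stepsize
$\eta=\widetilde\Theta\big(\sqrt{SA/(H^2KN)}\big)$, where $\widetilde\Theta$ hides
logarithmic factors. We take
\begin{equation}\label{eq:eta}
\eta\asymp\frac{\eta_0}{\kappa},\qquad \eta_0:=L\sqrt{\frac{SA}{H^2KN}},
\end{equation}
which has this form because $1\le\kappa\le2\alpha^2$.

\begin{thm}[{\citealp[Theorem~1]{xu2026}}]\label{thm:main}
Let $N,K\ge1$ and $\delta\in(0,1)$, and run Algorithm~\ref{alg:copt} with the
stepsize in Eq.~\eqref{eq:eta}. With probability at least $1-\delta$, both
\begin{equation}\label{eq:main-reward}
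\frac1K\Big(V^{\piE}_{r^\star}-V^{\pi^1}_{r^\star}
-\big(V^{\piE}_{r^1}-V^{\pi^1}_{r^1}\big)\Big)
\precsim\frac{CSAH^2\log^2(eSAHN^2/\delta)}{KN}
\end{equation}
and
\begin{equation}\label{eq:main-gap}
\begin{split}
V^{\piE}-V^{\bar\pi}
&\precsim\frac{CSAH^2\log^2(eSAHN^2/\delta)}{KN}\\
&\quad+\sqrt{\frac{SAH^2\log(eH/\delta)}{N}}
+\sqrt{\frac{SAH^4\log^2(eHN^2/\delta)}{KN}} .
\end{split}
\end{equation}
\end{thm}

Appendix~\ref{app:main} obtains the theorem by substituting
Proposition~\ref{prop:bc} into Propositions~\ref{prop:reward}
and~\ref{prop:gap}. The factors $e$ keep the logarithms from vanishing as
$\delta\to1$, and they can be deleted if $\delta\le1/2$ or $H\ge2$. The bounds
derived in the appendix of \citet{xu2026} likewise have constants inside their
logarithms.

The particular stepsize in that appendix is of order $\eta_0$, so it satisfies
Eq.~\eqref{eq:eta} whenever $K\ge(1+\log A)^2$. For shorter runs, dividing by
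$\kappa$ compensates for the size of $r^1$. If one keeps $\eta\asymp\eta_0$ for
such runs, Eq.~\eqref{eq:main-reward} is unaffected, and our proof gives
Eq.~\eqref{eq:main-gap} with its last term multiplied by $\kappa$.

\section{Related Work}

\paragraph{Adversarial Imitation Learning.}
The algorithm and the theorem are due to \citet{xu2026}, and we know of no other
proof than theirs. We keep two of their steps: the split of the imitation gap
into a reward part and a policy part, and the identity that writes $\Delta$ as a
sum of two KL divergences. The identity rests on reward shaping \citep{ng1999}
and on viewing a log-policy as a shaped reward, as in \citet{cao2021} and
\citet{watson2023}. The policy part follows the usual combination of the
performance difference identity \citep{kakade2002} with exponential weights at
each state \citep{evendar2009}, which \citet{shani2022} applied to AIL. The
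second-moment form of the regret bound is the one familiar from
\citet{auer2002}.

\paragraph{Distribution Estimation in KL Divergence.}
Lemma~\ref{lem:scalar} is a version of a classical comparison between the KL and
Hellinger divergences \citep{birge1998}. \citet{sason2016} study such
inequalities under bounded likelihood ratios, including the comparison of forward
and reverse KL. The passage to Poisson counts with an unnormalized divergence
comes from \citet{canonne2023}, who continue with truncation and McDiarmid's
inequality. \citet{mourtada2025} proved the optimal deviation bound for the
add-one rule, using a Hellinger term and moment estimates for underestimated
frequencies. \citet{louati2026} transferred it to conditional distributions by
the chain rule, of which Eq.~\eqref{eq:chain} is the unnormalized form. These two
results are sharper than our bound on $F$ but rest on a much longer argument, and
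we do not use them. Our bound on $\varepsilon$ is the standard one
\citep{weissman2003}. We thus claim no new estimation rate. What we add is the
deterministic reduction of the reward error to $F$, a short proof of a bound on
$F$ that suffices, and the treatment of the first update.

\section{Conclusion}

This paper derives the guarantee for CoPT-AIL from one estimate of the forward KL
divergence of BC and a standard $\ell_1$ bound. A single scalar inequality both
yields that estimate and converts it into a bound on the reward error.

The comparison of the two divergences uses only the soft optimality of the
expert, and not the form of the BC estimator. It may therefore help in extending
the theory to function approximation, a direction raised by \citet{xu2026}.

\appendix

\section{Omitted Proofs}

The three lemmas used here are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Proposition~\ref{prop:reward}}\label{app:reward}

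By Eq.~\eqref{eq:soft}, $\log\piE_h=r^\star_h+P_h\Vs_{h+1}-\Vs_h$, so
Lemma~\ref{lem:shape} gives $G_1(r^\star)=G_1(\log\piE)$. Hence
\begin{equation}\label{eq:two}
\Delta=G_1\Big(\log\frac{\piE}{\piBC}\Big)
=F+\sum_{h,s}\dBC_h(s)\KL\big(\piBC_h(\cdot|s),\piE_h(\cdot|s)\big).
\end{equation}
Backward induction in Eq.~\eqref{eq:soft} gives $\Qs_h\ge0$ and
$0\le\Vs_h\le(H-h+1)\alpha$. Thus $p=\piE_h(\cdot|s)$ and $q=\piBC_h(\cdot|s)$
satisfy $q_a/p_a\le1/p_a\le e^{\alpha H}$. The two sides of
Lemma~\ref{lem:scalar} now give
\[
\KL(q,p)=\sum_a\phi(q_a,p_a)
\le(3+\alpha H)\sum_a(\sqrt{q_a}-\sqrt{p_a})^2
\le(3+\alpha H)\KL(p,q).
\]
Since $\dBC_h(s)\le C\dE_h(s)$, Eq.~\eqref{eq:two} yields
$\Delta\le F+C(3+\alpha H)F\le5C\alpha HF$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

For $k\ge2$, the choice of $r^k$ and the fact that $r^\star\in\mathcal R$ give
$V^{\pi^k}_{r^\star-r^k}\ge\widehat V_{r^\star-r^k}$. As $|r^\star-r^k|\le1$,
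\[
G_k(r^\star)-G_k(r^k)
\le V^{\piE}_{r^\star-r^k}-\widehat V_{r^\star-r^k}\le\varepsilon .
\]
For $k=1$ the left side equals $\Delta$. Therefore
\begin{equation}\label{eq:split}
V^{\piE}-V^{\bar\pi}\le\frac\Delta K+\varepsilon+\frac1K\sum_{k=1}^KG_k(r^k).
\end{equation}
Write $Q^k_h=Q^{\pi^k,r^k}_h$. Lemma~\ref{lem:shape}, with $\pi=\piE$, $r=r^k$ and
$\Phi_h(s)=\langle\pi^k_h(\cdot|s),Q^k_h(s,\cdot)\rangle$, gives
\begin{equation}\label{eq:pdl}
G_k(r^k)=\sum_{h,s}\dE_h(s)
\big\langle\piE_h(\cdot|s)-\pi^k_h(\cdot|s),\,Q^k_h(s,\cdot)\big\rangle .
\end{equation}

Fix $(s,h)$, and put $p=\piE_h(\cdot|s)$ and $q_k=\pi^k_h(\cdot|s)$. Define the
nonnegative losses $\ell_1=-Q^1_h(s,\cdot)$ and $\ell_k=H-Q^k_h(s,\cdot)$ for
$k\ge2$. Then $q_{k+1}\propto q_ke^{-\eta\ell_k}$, and we let this rule also
define $q_{K+1}$. Using $\log z\le z-1$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\begin{align*}
\KL(p,q_{k+1})-\KL(p,q_k)
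&=\eta\langle p,\ell_k\rangle+\log\langle q_k,e^{-\eta\ell_k}\rangle\\
&\le-\eta\langle p-q_k,Q^k_h(s,\cdot)\rangle
+\frac{\eta^2}{2}\langle q_k,\ell_k^2\rangle .
\end{align*}
For $k\ge2$ we have $\langle q_k,\ell_k^2\rangle\le H^2$. The loss $\ell_1(a)$
equals $\log(1/q_1(a))$ plus the expected sum of the entropies of $\piBC$ at the
later steps. Each entropy is at most $\log A$, so
$\ell_1(a)\le\log(eA^{H-1}/q_1(a))$. Because $\log^2$ is concave on $[e,\infty)$,
Jensen's inequality gives
\[
\langle q_1,\ell_1^2\rangle\le\log^2(eA^H)\le\alpha^2H^2 .
\]
Summing over $k$ and discarding $\KL(p,q_{K+1})\ge0$, we obtain
\[
\sum_{k=1}^K\langle p-q_k,Q^k_h(s,\cdot)\rangle
\le\frac{\KL(p,q_1)}{\eta}+\frac{\eta H^2(K+\alpha^2)}{2}.
\]
By Eq.~\eqref{eq:pdl}, $\sum_kG_k(r^k)\le F/\eta+K\kappa\eta H^3/2$. Inserting
this in Eq.~\eqref{eq:split} proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:bc}}\label{app:bc}

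For each $h$, the numbers $N_h(s,a)$ are the counts of $N$ independent draws from
$\dE_h(\cdot,\cdot)$. Apply Lemma~\ref{lem:counts} with $\gamma=\delta/(2H)$ to
each $h$ in Eq.~\eqref{eq:counts}. With probability at least $1-\delta/2$, this
gives $NF\precsim H(SA+L^2)$.

For each $h$ and $\sigma\in\{-1,1\}^{\mathcal S\times\mathcal A}$, Hoeffding's
inequality gives
$\Prob(\langle\sigma,\widehat d_h-\dE_h\rangle>t)\le e^{-Nt^2/2}$. Take
$t^2=2(SA+\log(2H/\delta))/N$. A union bound over the $H2^{SA}$ pairs $(h,\sigma)$
shows that $\varepsilon\le Ht$ with probability at least $1-\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Work on the event of Proposition~\ref{prop:bc}, and note that $\alpha\le A$ and
$\alpha^2\le2A$. Proposition~\ref{prop:reward} gives
\[
\Delta\precsim\frac{CH^2\alpha(SA+L^2)}{N}\le\frac{CSAH^2(\alpha+L^2)}{N}
\precsim\frac{CSAH^2\log^2(eSAHN^2/\delta)}{N},
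\]
which is Eq.~\eqref{eq:main-reward}.

If $N<A$, the second term of Eq.~\eqref{eq:main-gap} is at least $H$, which bounds
every imitation gap. If $N\ge A$, then $\alpha\le L$, so
$\kappa(SA+L^2)\le2\alpha^2(SA+L^2)\le6SAL^2$. Hence
$\kappa F\precsim HSAL^2/N=K\eta_0^2H^3$, and
\[
\frac{F}{\eta K}+\frac{\kappa\eta H^3}{2}
\precsim\frac{\kappa F}{\eta_0K}+\eta_0H^3
\precsim\eta_0H^3=\sqrt{\frac{SAH^4L^2}{KN}} .
\]
Proposition~\ref{prop:gap} and the bounds on $\Delta$ and $\varepsilon$ now give
Eq.~\eqref{eq:main-gap}. \qed

\section{Useful Lemmas}\label{app:lemmas}

\begin{lem}\label{lem:shape}
Let $\widetilde r_h(s,a)=r_h(s,a)+P_h\Phi_{h+1}(s,a)-\Phi_h(s)$, where
$\Phi_{H+1}\equiv0$. Then
$V^\pi_{\widetilde r}=V^\pi_r-\E_{s\sim\rho}[\Phi_1(s)]$ for every policy $\pi$.
\end{lem}

\begin{proof}
Under $\pi$ we have $\E[P_h\Phi_{h+1}(s_h,a_h)]=\E[\Phi_{h+1}(s_{h+1})]$, so the
sum over $h$ telescopes.
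\end{proof}

\begin{lem}\label{lem:scalar}
For $x\ge0$ and $y>0$, with $\log_+z:=\log\max\{z,1\}$,
\[
(\sqrt x-\sqrt y)^2\le\phi(x,y)\le\big(3+\log_+(x/y)\big)(\sqrt x-\sqrt y)^2 .
\]
\end{lem}

\begin{proof}
The case $x=0$ is immediate. Otherwise, by homogeneity, take $y=1$ and $x=t^2$
with $t>0$, so that $\phi=2t^2\log t-t^2+1$. The inequality $\log t\ge1-1/t$ gives
$\phi\ge(t-1)^2$. For the upper bound use $\log t\le t-1$. If $t\le1$, it gives
$\phi\le(2t+1)(t-1)^2\le3(t-1)^2$. If $t\ge1$, first write
$t^2=(t-1)^2+(2t-1)$ to get
\[
\phi\le2(t-1)^2\log t+2(2t-1)(t-1)-t^2+1=(3+2\log t)(t-1)^2 . \qedhere
\]
\end{proof}

\begin{lem}\label{lem:counts}
Let $n_1,\dots,n_m$ be the counts of $N$ independent draws from a distribution on
$m$ points, and let $\mu_i=\E[n_i]$. There is an absolute constant $c$ such that,
for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\sum_{i=1}^m\phi(\mu_i,n_i+1)\le cm+T\log\frac{e\sqrt N}{\gamma},
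\qquad T:=6+2\log N .
\]
\end{lem}

\begin{proof}
Independent Poisson variables with means $\mu_i$ have the joint law of the counts
once we condition on their sum being $N$. By Stirling's bound, that event has
probability $e^{-N}N^N/N!\ge1/(e\sqrt N)$. It therefore suffices to prove the
inequality for independent Poisson variables, with failure probability
$\gamma/(e\sqrt N)$.

Let $n$ be Poisson with mean $\mu\le N$, and put
\[
Y:=\phi(\mu,n+1),\qquad D:=1+|\sqrt n-\sqrt\mu| .
\]
For $\mu>0$, the Chernoff bound states that $\Prob(n\ge x)\le e^{-\phi(x,\mu)}$
for $x\ge\mu$, and $\Prob(n\le x)\le e^{-\phi(x,\mu)}$ for $0\le x\le\mu$. The
lower bound in Lemma~\ref{lem:scalar} turns this into
$\Prob(D\ge1+t)\le2e^{-t^2}$ for all $t\ge0$, which also holds trivially for
$\mu=0$. Consequently $\E[3D^3e^{D^2/2}]\le c$ for an absolute constant $c$.

Next, $|\sqrt\mu-\sqrt{n+1}|\le D$ and $\sqrt\mu\le\sqrt n+D-1\le D\sqrt{n+1}$. The
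ratio $\mu/(n+1)$ is thus at most $D^2$, and it is also at most $N$. The upper
bound in Lemma~\ref{lem:scalar} gives, respectively,
\[
Y\le(3+2\log D)D^2\le3D^3
\qquad\text{and}\qquad
Y\le(3+\log N)D^2=TD^2/2 .
\]
Since $e^z\le1+ze^z$, it follows that
\[
\E[e^{Y/T}]\le1+\frac{\E[Ye^{Y/T}]}{T}
\le1+\frac{\E[3D^3e^{D^2/2}]}{T}\le e^{c/T}.
\]
By independence and Markov's inequality, the sum of the $m$ terms exceeds $cm+Tu$
with probability at most $e^{-u}$. Take $u=\log(e\sqrt N/\gamma)$.
\end{proof}

\end{document}
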